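\documentclass[12pt,reqno,a4paper]{amsart}
\usepackage{amssymb,amsthm,fullpage,hyperref}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\eps}{\varepsilon}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\wid}{\operatorname{wd}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\md}{\operatorname{md}}
\newcommand{\clus}{\mathcal{C}}
\newcommand{\dlus}{\mathcal{D}}
\newcommand{\net}{\mathcal{N}}
\newcommand{\parti}{\mathcal{P}}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prob}[thm]{Problem}

\title{The price of well-separated clusterings\\ of points moving on the line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Points move on the line with constant velocities during a fixed time interval, and the diameter of a cluster is the area it spans in space-time. A $k$-clustering is well-separated if any two clusters lie on opposite sides of a point that no cluster covers. We ask how much this requirement can cost. For the maximum diameter, the worst ratio between the best well-separated $k$-clustering and the best $k$-clustering is $\Theta(\sqrt k)$. When $k$ is part of the input, the former can be approximated within $O(\sqrt k)$ in polynomial time, and within $k^{1/2-\eps}$ only if P${}={}$NP. For the sum of the diameters, we improve the bound on the ratio from $O(k)$ to $O(\sqrt k)$, show that the ratio is $\Omega(\sqrt{\log\log k})$, and prove that the well-separated problem is NP-hard when $k$ is part of the input.
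\end{abstract}

\maketitle

\section{Introduction}

A clustering is easier to use when its clusters can be told apart by simple tests. For points moving on the line, a natural test asks whether a point is to the left or to the right of a given position at a given time. We study what is lost if the clusters must be distinguished by tests on which the members of each cluster agree.

Har-Peled~\cite{HP04} introduced the idea of choosing one clustering in advance for the whole motion. Fernandes and Oshiro~\cite{FO15} considered linear motion on the line and measured a cluster by the area of its span. They called the clusterings described above \emph{well-separated}. For the sum of the diameters, they proved that the requirement costs a factor of at most $1+\lfloor k/2\rfloor$, and they left open whether a constant factor suffices. For the maximum diameter, they did not compare the two optima. For both objectives, they gave a dynamic program that is stated to find an optimal well-separated $k$-clustering in polynomial time.

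Under point-line duality, well-separated clusterings become totally separable families in the sense of G.~and L.~Fejes T\'oth~\cite{FT73}, with the separating lines restricted to an interval of directions. Minimizing the number of lines that separate a point set is NP-hard; see~\cite{HPJ17} and its references. The points all of whose lines are blocked by given obstacles were studied by Beingessner and Smid~\cite{BS12}.

The work closest to ours in spirit concerns the price of explainability, introduced by Dasgupta, Frost, Moshkovitz, and Rashtchian~\cite{DFMR20}. There the clusters must be the leaves of a decision tree with axis-parallel cuts. Laber and Murtinho~\cite{LM21} showed that this price is $\Theta(\sqrt k)$ for planar $k$-center. Our upper bounds share with theirs a dichotomy between using a grid and using cuts that split no cluster. Neither of their bounds transfers to our setting, since our cuts are whole lines, which cannot stop at an earlier cut, and they have a continuum of directions.

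For points moving linearly on the line, we prove the following.
\begin{itemize}
\item For the maximum diameter, well-separation costs a factor of $\Theta(\sqrt k)$ in the worst case (Theorems~\ref{thm:max-upper} and~\ref{thm:max-lower}).
\item For the sum of the diameters, the factor is $O(\sqrt k)$ and $\Omega(\sqrt{\log\log k})$ (Theorems~\ref{thm:sum-upper} and~\ref{thm:sum-lower}). This answers the question of~\cite{FO15} in the negative, but it does not determine the order of growth.
\item When $k$ is part of the input, finding an optimal well-separated $k$-clustering is NP-hard for both objectives. Both problems have $O(\sqrt k)$-approximations, and for the maximum diameter the exponent $1/2$ is best possible unless P${}={}$NP (Theorems~\ref{thm:max-hard} and~\ref{thm:sum-hard}).
\end{itemize}
The hardness results conflict with the dynamic program of~\cite{FO15}. We show by a small example that this program searches only a proper subclass of the well-separated clusterings.

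Section~\ref{sec:model} gives the model, this example, and a lemma on grids. Sections~\ref{sec:sum} and~\ref{sec:max} treat the two objectives, and Section~\ref{sec:hard} contains the reductions.

\section{The kinetic model and the price of separation}\label{sec:model}

A \emph{trajectory} is an affine function $p\colon[0,1]\to\mathbb R$, identified with its graph in the \emph{time-strip} $\mathbb R\times[0,1]$. Its velocity is $v(p)=p(1)-p(0)$. Distances between trajectories are measured in the norm $\|p\|=\max_t|p(t)|=\max(|p(0)|,|p(1)|)$.

Let $S$ be a set of $n$ trajectories. A \emph{$k$-clustering} is a partition of $S$ into at most $k$ nonempty clusters. For a cluster $C$, let
\[ \spn(C)=\Big\{(x,t): \min_{p\in C}p(t)\leq x\leq\max_{p\in C}p(t)\Big\}. \]
The \emph{diameter} $\diam(C)$ is the area of $\spn(C)$, and the \emph{width} $\wid(C)$ is the largest distance between two members of $C$. We write $\sd(\clus)$ and $\md(\clus)$ for the sum and the maximum of the diameters in a clustering $\clus$.

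An affine function $f$ satisfies $\int_0^1|f|\geq\|f\|/4$ and $\int_0^1|f|\geq|v(f)|/4$. Hence
\begin{equation}\label{eq:width}
\tfrac14\wid(C)\leq\diam(C)\leq\wid(C),\qquad \diam(C)\geq\tfrac14\Big(\max_{p\in C}v(p)-\min_{p\in C}v(p)\Big).
\end{equation}
We also use the following \emph{packing bound}: at most $(2D/s+1)^2$ trajectories that are pairwise more than $s$ apart lie within distance $D$ of a given trajectory.

A point of the time-strip \emph{separates} two trajectories if they pass strictly on opposite sides of it. It is \emph{free} for $\clus$ if it lies in the span of no cluster. The clustering $\clus$ is \emph{well-separated} if any two trajectories in different clusters are separated by a free point. This is the definition of~\cite{FO15}. There, the components of the time-strip minus the trajectories are called \emph{holes}, and the free points are exactly the points of the uncovered holes.

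Let $X$ be a set of points lying on no trajectory of $S$. Let $\parti(X)$ be the partition of $S$ in which two trajectories are together if no point of $X$ separates them. All points of $X$ are free for $\parti(X)$, so $\parti(X)$ is well-separated.

\begin{prob}
For $f\in\{\sd,\md\}$, determine the \emph{price of separation}
\[ \rho_f(k)=\sup_S\frac{\min\{f(\clus):\clus\text{ a well-separated $k$-clustering of }S\}}{\min\{f(\clus):\clus\text{ a $k$-clustering of }S\}}, \]
where $S$ ranges over the finite sets of more than $k$ trajectories.
\end{prob}

\subsection{Well-separated clusterings that are not chains}
The dynamic program of~\cite{FO15} optimizes over \emph{chains}. These are the clusterings that can be ordered so that every initial union of clusters is the set of all trajectories on one side of a hole. Chains are well-separated. Lemma~3.7 and Theorem~3.8 of~\cite{FO15} assert the converse, which is false.

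Write a trajectory as $[p(0),p(1)]$, and take the sixteen trajectories with both entries in $\{-3,-1,1,3\}$. The points $(0,0)$ and $(0,1)$ split them into four well-separated clusters, according to the signs of the entries. The trajectory $[1,1]$ is the average of $[3,-1]$ and $[-1,3]$, so any side of a hole that contains the first also contains one of the other two. Thus the cluster of $[1,1]$ cannot start a chain. Changing signs gives the same conclusion for the other three clusters.

\subsection{Grids}\label{sec:grids}
Both upper bounds start from a clustering $\clus=\{C_1,\dots,C_k\}$. We may assume that it has exactly $k$ clusters, by decreasing $k$, and that some cluster is not a singleton. Put $r_i=\wid(C_i)$ and choose a \emph{representative} $c_i\in C_i$. Let $U$ be the union of the spans and $U(t)$ its slice at time $t$. Each slice has length at most $\sum_i r_i$.

For $d>0$, fix a maximal set $\net_d$ of representatives that are pairwise more than $d/4$ apart, and put
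\[ m(d)=k-|\net_d|,\qquad e(d)=\sum_{i=1}^k\Big(\frac{2r_i}{d}+\frac{r_i^2}{d^2}\Big). \]
A \emph{grid of pitch $d$} is a set $G=((\alpha+d\mathbb Z)\times\{0\})\cup((\beta+d\mathbb Z)\times\{1\})$ that meets no trajectory. The clusters of $\parti(G)$ have width at most $d$. Their nonempty intersections with the sets $C_i$ are called \emph{pieces}, and we write the number of pieces as $k+E$.

A grid creates clusters by cutting the sets $C_i$, and it saves clusters by merging close representatives. We balance the two effects with a random shift.

\begin{lemma}\label{lem:grid}
If $m(d)\geq16e(d)$, then some grid $G$ of pitch $d$ has $|\parti(G)|\leq k$ and $E\leq4e(d)$.
\end{lemma}
\begin{proof}
Choose $\alpha$ and $\beta$ independently and uniformly in $[0,d]$. The expected number of pieces of $C_i$ is at most $(1+r_i/d)^2$. So $E$ has mean at most $e(d)$, and $E>4e(d)$ with probability at most $1/4$.

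Assign each representative outside $\net_d$ to a member of $\net_d$ within distance $d/4$. Let $Y$ count those that the grid does not separate from their assigned member. Then $Y\leq m(d)$, and the mean of $Y$ is at least $(3/4)^2m(d)\geq m(d)/2$. Hence $Y\geq m(d)/4$ with probability at least $1/3$.

Some grid therefore has $E\leq4e(d)\leq m(d)/4\leq Y$, and it has at most $k+E-Y\leq k$ clusters.
\end{proof}

Only $O(n^2)$ shifts are combinatorially different, so such a grid can be found in polynomial time.

\section{Minimizing the sum of the diameters}\label{sec:sum}

\subsection{An upper bound}
A grid with at most $k$ clusters may contain many more merges than it needs. We undo them greedily.

\begin{thm}\label{thm:sum-upper}
From any $k$-clustering $\clus$, one can compute in polynomial time a well-separated $k$-clustering $\dlus$ with $\sd(\dlus)=O(\sqrt k)\,\sd(\clus)$. In particular, $\rho_{\sd}(k)=O(\sqrt k)$.
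\end{thm}
\begin{proof}
Scale the positions so that $\sum_i r_i=1$. By~\eqref{eq:width}, it suffices to obtain total width $O(\sqrt k)$.

For $d\leq2$ we have $e(d)\leq5/d^2$. Call $d\in\{2,1,\frac12,\dots\}$ \emph{good} if $m(d)\geq80/d^2$, which forces $d\geq1/\sqrt k$. If there is a good pitch, let $d$ be the smallest one and apply Lemma~\ref{lem:grid}. Otherwise let $d=2$. Since $U(0)$ and $U(1)$ have length at most~$1$, some grid of this pitch has $E=0$. In both cases $d/2$ is not good, and we have a grid $G$ of pitch $d\in[1/\sqrt k,2]$ with
\[ |\parti(G)|\leq k,\qquad E\leq20/d^2,\qquad m(d/2)<320/d^2. \]

Start with $X=G$. As long as some point outside $U$ splits a cluster of $\parti(X)$ and leaves at most $k$ clusters, add it to $X$. It suffices to try one point in each hole. Let $\dlus$ be the final $\parti(X)$. Its clusters are unions of pieces and have width at most $d$.

The sets $C_i$ that are cut by $G$ have at most $2E$ pieces in all. So $O(1/d^2)$ clusters of $\dlus$ contain one of these pieces or a representative outside $\net_{d/2}$. Every other cluster is either a single $C_i$ or belongs to the set $\mathcal I$ of clusters containing two members of $\net_{d/2}$. We will show that $|\mathcal I|=O(1/d^2)$. The total width is then at most $1+d\cdot O(1/d^2)=O(\sqrt k)$.

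If an affine function has absolute value at most $a$ at two times at least $1/3$ apart, then its norm is at most $5a$. So, if the span of a cluster contains two points $z,z'$ whose times are at least $1/3$ apart, the cluster lies within $5d$ of the trajectory through $z$ and $z'$. By the packing bound for $\net_{d/2}$,
\begin{equation}\label{eq:two}
\text{only $O(1)$ members of $\mathcal I$ have both $z$ and $z'$ in their spans.}
\end{equation}

Call a point \emph{exposed} if it lies outside $U$ and in the span of a cluster of $\dlus$. Adding an exposed point $z$ to $X$ would split that cluster and no piece. Since the process has stopped, this would give more than $k$ clusters made of $k+E$ pieces, so fewer than $E$ of them would contain two pieces. Each member of $\mathcal I$ whose span misses $z$ would be such a cluster. Hence $z$ lies in the spans of all but at most $E$ members of $\mathcal I$.

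If two of the times $0,\frac13,\frac23,1$ carry exposed points, then~\eqref{eq:two} gives $|\mathcal I|\leq2E+O(1)$.

Otherwise, three of these times carry none. Take a member of $\mathcal I$ and two trajectories $p,q\in\net_{d/2}$ in it. As $\|p-q\|>d/8$, we have $|p(t)-q(t)|>d/40$ at two of the three times. At each of these two times, the interval between $p(t)$ and $q(t)$ lies in $U(t)$, and it contains an interval $[jd/80,(j+1)d/80]$ with $j\in\mathbb Z$. A slice of $U$ contains at most $80/d$ such intervals. So there are $O(1/d^2)$ ways to choose two times and one such interval at each. By~\eqref{eq:two}, each choice arises from $O(1)$ members of $\mathcal I$.
\end{proof}

Charikar and Panigrahy~\cite{CP04} give a polynomial-time constant-factor approximation for the sum of the metric diameters of $k$ clusters. Apply it to the metric $\|p-q\|$ and then use Theorem~\ref{thm:sum-upper}. This yields a well-separated $k$-clustering within $O(\sqrt k)$ of the unrestricted optimum, and hence of the well-separated optimum.

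\subsection{No constant factor suffices}
The \emph{tube} with axis $y$ and radius $r$ is the set $\{(x,t):|x-y(t)|\leq r\}$. The \emph{fan} $F(p,\lambda)$ consists of the trajectories $p(t)+u(1+t)$ with parameter $u\in[0,\lambda]$. Its velocities fill the interval $[v(p),v(p)+\lambda]$.

We hide trajectories of all velocities in $[0,1]$ inside tubes of small total radius. This is a finite form of a Besicovitch set that is tube-null in the sense of~\cite{CSV07,CW07}. The digit expansions in the proof are of the kind used by Sawyer~\cite{Saw87} and Keich~\cite{Kei99}.

\begin{lemma}\label{lem:tubes}
For every integer $N\geq121$ there are an integer $Z\geq 2^N$ with $\log\log Z=O(N)$, fans $F(p_j,1/Z)$ with $v(p_j)=j/Z$ for $0\leq j<Z$, and a family of tubes whose union contains every trajectory of every fan. The tubes have radii at least $1/Z$, total radius at most $11/\sqrt N$, and axes with velocities in $[0,1]$.
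\end{lemma}
\begin{proof}
Put $\delta=2^{-N}$ and $\gamma=1/\sqrt N$. For $a\in\{0,1\}^N$, let
\[ q_a(t)=\sum_{i=1}^N a_i2^{-i}(t-i/N). \]
These trajectories have velocities $0,\delta,\dots,1-\delta$. For $t\in[(j-1)/N,j/N]$, the terms with $i<j$ have at most $2^{j-1}$ possible sums. The sum of the other terms lies in an interval of length $\sum_{i\geq j}2^{-i}(i-j+1)/N=4\cdot2^{-j}/N$. So the union of the tubes of radius $\delta$ around the $q_a$ has a slice of length at most $2/N+2^j\delta$ at time $t$. Its area is therefore at most $4/N$.

Scan the $q_a$ in any order. Select $q_a$ if the times at which it is more than $2\delta$ from all previously selected trajectories have measure greater than $\gamma$. The tube of radius $\delta$ around a selected trajectory adds area at least $2\delta\gamma$ to the earlier ones, so at most $2\gamma/\delta$ trajectories are selected. Put a tube of radius $4\delta$ around each of them. These tubes have total radius at most $8\gamma$.

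Now fix any $q=q_a$, and let $m=2^N+1$. The times at which $q$ is more than $2\delta$ from all selected trajectories are covered by $m$ closed intervals $I_1,\dots,I_m$, possibly degenerate, of total length at most $\gamma$. At all other times, the tubes already chosen cover everything within $2\delta$ of $q$.

Choose $t_i\in I_i$, and put $b=mN$ and $Z=b^m/\delta$. For $c\in\{0,\dots,b-1\}^m$, take the fan $F(p_c,1/Z)$, where
\[ p_c(t)=q(t)+\delta\sum_{i=1}^m c_ib^{-i}(t-t_i). \]
The velocity intervals of these fans tile $[v(q),v(q)+\delta]$. All their trajectories lie within $2\delta$ of $q$, so only the times in the intervals $I_i$ remain to be covered.

During $I_i$, a trajectory of $F(p_c,1/Z)$ differs from $q(t)+\delta\sum_{l<i}c_lb^{-l}(t-t_l)$ by at most
\[ \delta b^{1-i}|I_i|+\delta(b^{-i}-b^{-m})+2\delta b^{-m}\leq\delta b^{1-i}(|I_i|+2/b). \]
Put a tube of this last radius, which is at least $1/Z$, around each of the $b^{i-1}$ truncated sums. Over all $i$, these tubes have total radius at most $\delta(\gamma+2/N)\leq3\delta\gamma$.

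Summing over the $1/\delta$ choices of $q$ gives total radius at most $8\gamma+3\gamma$. Finally, $\log Z=O(N2^N)$.
\end{proof}

Since the total radius is at most $1$, there are at most $Z$ tubes. We now fill each tube with so many trajectories that it is expensive to place many free points in it.

\begin{thm}\label{thm:sum-lower}
$\rho_{\sd}(k)=\Omega(\sqrt{\log\log k})$.
\end{thm}
\begin{proof}
Given a large $k$, apply Lemma~\ref{lem:tubes} with the largest $N$ for which $6Z^3\leq k$. Then $N=\Omega(\log\log k)$. Put $L=4Z^2$, $\tau=1/(ZL)$, and $H=k^2$.

From each fan, put in $S$ the $L+1$ \emph{samples} with parameters $0,\tau,\dots,L\tau$. For each tube, with axis $y$ and radius $r$, let $\sigma=r/H$ and put in $S$ the \emph{block} of trajectories
\[ y(t)+\sigma(\alpha+\beta t),\qquad \alpha,\beta\in\mathbb Z,\quad|\alpha|\leq2H,\quad0\leq\beta<H. \]
The trajectories with a given $\beta$ form a \emph{row}. A block has width at most $5r$. Using the blocks as clusters and the samples as singletons, with repeated trajectories assigned arbitrarily, gives at most $Z+Z(L+1)\leq k$ clusters. The sum of their diameters is at most $55/\sqrt N$.

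Let $\dlus$ be a well-separated $k$-clustering. Call the difference between the largest and the smallest velocity in a cluster its \emph{spread}. We show that the total spread is at least $1/4$. By~\eqref{eq:width}, this gives $\sd(\dlus)\geq1/16$ and proves the theorem.

Suppose first that, in every fan, at least half of the $L$ pairs of consecutive samples lie in a common cluster. The velocity intervals of all these pairs have disjoint interiors and total length at least $1/2$. So the total spread is at least $1/2$.

Otherwise, in some fan $F(p,1/Z)$, at least $L/2$ consecutive pairs are separated by free points. Each of these points lies on a trajectory of the fan, and hence in a tube. Some tube, with axis $y$ and radius $r\in[1/Z,1]$, contains at least $2Z$ of them. Taking every second one, we obtain free points $z_l=(x_l,t_l)$, for $1\leq l\leq Z$, whose fan parameters $u_l$ are pairwise at least $\tau$ apart. Put
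\[ \xi_l=x_l-y(t_l)=(p-y)(t_l)+u_l(1+t_l). \]
Since $|v(p-y)|\leq1$ and $u_l\leq1$, any two indices $l\neq l'$ satisfy
\begin{equation}\label{eq:apart}
\tau\leq|\xi_l-\xi_{l'}|+2|t_l-t_{l'}|.
\end{equation}

In the block of this tube, the trajectory $(\alpha,\beta)$ passes to the right of $z_l$ exactly when $\sigma\alpha$ exceeds the threshold $\theta_l(\beta)=\xi_l-\sigma\beta t_l\in[-2r,r]$. Call a row \emph{bad} if two of its thresholds are at most $\sigma$ apart.

If $|t_l-t_{l'}|<\tau/6$, then~\eqref{eq:apart} gives $|\theta_l(\beta)-\theta_{l'}(\beta)|\geq2\tau/3-\tau/6>\sigma$ in every row. If not, $\theta_l-\theta_{l'}$ changes by at least $\sigma\tau/6$ from row to row, so this pair makes at most $12/\tau+1$ rows bad. In all, at most $7Z^2/\tau=28Z^5\leq H/2$ rows are bad.

In every other row, each of the $Z-1$ open intervals between consecutive thresholds contains a multiple of $\sigma$. The corresponding trajectories are pairwise separated by free points, so the row meets at least $Z-1$ clusters. A cluster that meets $j$ rows has spread at least $(j-1)\sigma$. Hence the total spread is at least
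\[ \sigma\Big(\frac{(Z-1)H}{2}-k\Big)\geq r\,\frac{Z-3}{2}\geq\frac14. \qedhere \]
\end{proof}

The dynamic program of~\cite{FO15} returns a well-separated clustering, so it does not achieve a constant ratio either.

\section{Minimizing the maximum diameter}\label{sec:max}

\subsection{An upper bound}
We use the notation of Section~\ref{sec:grids}. If many representatives are close to others, a grid works. If few are, the clusters are too sparse to cover the region between two distant trajectories.

\begin{thm}\label{thm:max-upper}
From any $k$-clustering $\clus$, one can compute in polynomial time a well-separated $k$-clustering $\dlus$ with $\md(\dlus)=O(\sqrt k)\,\md(\clus)$. In particular, $\rho_{\md}(k)=O(\sqrt k)$.
\end{thm}
\begin{proof}
Scale the positions so that $\max_i r_i=1$, and let $d=1100\lceil\sqrt k\,\rceil$. By~\eqref{eq:width}, it suffices to obtain clusters of width at most $d$. We have $e(d)\leq3k/d$, so Lemma~\ref{lem:grid} does this if $m(d)\geq48k/d$. We may thus assume that $m(d)\leq\sqrt k$.

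Let $\dlus=\parti(X)$, where $X$ is the complement of $U$. It can be computed from one point in each hole. No $C_i$ is split, so $|\dlus|\leq k$. Suppose that some cluster contains $p$ and $q$ with $\|p-q\|>d$. Then $\spn\{p,q\}\subseteq U$. Let $q'$ be the convex combination of $p$ and $q$ at distance $d$ from $p$. The region $A=\spn\{p,q'\}$ lies in $U$ and has area at least $d/4$.

The span of $C_i$ has slices of length at most $1$, and it meets $A$ only at times when $|c_i(t)-p(t)|\leq2d$. Put $D=\|c_i-p\|$. If $D\geq4d$ and such times exist, then $|v(c_i-p)|\geq D/2$, so these times have measure at most $8d/D$. In all cases, the span of $C_i$ covers an area of at most $\min(1,8d/D)$ in $A$.

Order the members of $\net_d$ by their distance from $p$. By the packing bound, the $j$th has $8D/d\geq\sqrt j-1$, so its cluster covers an area of at most $128/\sqrt j$. Therefore
\[ d/4\leq m(d)+\sum_{j=1}^k\frac{128}{\sqrt j}\leq257\sqrt k, \]
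contrary to the choice of $d$.
\end{proof}

Starting from Gonzalez's $2$-approximation~\cite{Gon85} for the metric $\|p-q\|$, we obtain a polynomial-time $O(\sqrt k)$-approximation.

\subsection{A matching lower bound}\label{sec:gadget}
We cover the region between two trajectories at distance $R$ by $O(R^2)$ clusters of bounded width that are pairwise at distance $\Omega(R)$. The clusters are thin and fast, and they cross the region one after another. Their velocities zigzag, which keeps them far apart but nearly parallel to their neighbors. The large constants below serve Section~\ref{sec:hard}.

Let $R$ be a sufficiently large integer, $N=2R^2$, and $g=1/(3R^2)$. Let $\pi(0),\dots,\pi(2R-1)$ be the sequence
\[ 0,\,2,\,\dots,\,2R-2,\ 2R-1,\,2R-3,\,\dots,\,1. \]
For $i=2Rc+s$ with $0\leq c<R$ and $0\leq s<2R$, put $m_i=N+R\pi(s)+c$. The $m_i$ are the integers in $[N,2N)$, each taken once, and
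\begin{equation}\label{eq:zigzag}
|m_{i+1}-m_i|\leq3R,\qquad |m_i-m_j|\geq R-1\ \text{ if }\ 0<|i-j|<2R.
\end{equation}
Define
\[ a_i=ig<\tfrac23,\qquad b_i=2000N(m_i/N)^{200},\qquad\sigma_i=\frac{1-a_i}{b_i},\qquad y_i(t)=\frac{t-a_i}{\sigma_i}. \]
Thus $y_i(1)=b_i$, and the line of $y_i$ reaches position $x$ at time $t_i(x)=a_i+\sigma_ix$. By~\eqref{eq:zigzag} and the mean value theorem,
\[ R\,|\sigma_{i+1}-\sigma_i|\leq R\Big(\frac{3R}{10N^2}+\frac{g}{2000N}\Big)\leq\frac g4. \]
Consequently,
\begin{equation}\label{eq:step}
3g/4\leq t_{i+1}(x)-t_i(x)\leq5g/4\qquad\text{for }x\in[-R,0].
\end{equation}

For $0\leq i\leq N-2$, let $h_i$ be the maximum of $t_{i+1}-t_i$ on $[-R,0]$, and let $w_i=h_i/\sigma_i$. The \emph{blocker} $B_i=\{y_i,\,y_i-w_i\}$ spans the points of the time-strip with $t_i(x)\leq t\leq t_i(x)+h_i$. Its width satisfies
\begin{equation}\label{eq:w}
w_i\leq\frac{5b_i}{2N}\leq w,\qquad\text{where }w=5000\cdot2^{200}.
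\end{equation}

The \emph{gadget} consists of $4R^2$ \emph{groups}: the blockers $B_i$, their mirror images under $t\mapsto1-t$, which are also called blockers, and the singletons formed by the constant trajectories $p=0$ and $q=-R$. As $|y_i|\leq2b_i$, it lies within $|x|\leq wN$. We call $\spn\{p,q\}=[-R,0]\times[0,1]$ its \emph{rectangle}.

\begin{lemma}\label{lem:gadget}
The gadget has the following properties.
\begin{enumerate}
\item[(a)] The spans of the blockers cover the rectangle. The mirrored blockers meet it only at times $t>1/3$.
\item[(b)] At time $1$, the blockers $B_i$ occupy disjoint intervals $J_i=[b_i-w_i,b_i]$, and all other groups are at positions $x\leq0$. The distance between $J_i$ and $J_j$ is at least $9(w_i+w_j)$, and the distance between $J_i$ and $0$ is at least $9w_i$. The same holds for the mirrored blockers at time $0$.
\item[(c)] Trajectories in different groups are at distance at least $R/2$.
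\end{enumerate}
\end{lemma}
\begin{proof}
For $x\in[-R,0]$ we have $t_0(x)\leq0$, $t_{N-1}(x)\geq1/2$, and $t_i(x)+h_i<2/3$ for $i\leq N-2$. So the $B_i$ cover the part of the rectangle with $t\leq1/2$, and they meet the rectangle only before time $2/3$. Mirroring gives~(a).

For~(b), the mirrored blockers are at positions $x\leq0$ at time $1$ because $y_i(0)\leq0$. If $m_i<m_j$, then
\[ b_i/b_j\leq\big(1-1/(2N)\big)^{200}\leq1-50/N. \]
By~\eqref{eq:w}, the gap between $J_i$ and $J_j$ is at least $47.5\,b_j/N\geq9(w_i+w_j)$. The bound on the distance from $0$ also follows from~\eqref{eq:w}.

For~(c), if $0<|i-j|<2R$, then~\eqref{eq:zigzag} gives $|b_i-b_j|\geq R$. If $|i-j|\geq2R$, then
\[ |y_i(a_j)-y_j(a_j)|=|a_i-a_j|/\sigma_i\geq2Rg\cdot2000N\geq R. \]
So $B_i$ and $B_j$ are at distance at least $R-2w\geq R/2$. At time $1$, the blocker $B_i$ is at least $b_i-w_i\geq R$ from the mirrored blockers and from $p$ and $q$. The remaining cases follow by symmetry and from $\|p-q\|=R$.
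\end{proof}

\begin{thm}\label{thm:max-lower}
$\rho_{\md}(k)=\Omega(\sqrt k)$, and hence $\rho_{\md}(k)=\Theta(\sqrt k)$.
\end{thm}
\begin{proof}
Take the gadget with $R=\lfloor\sqrt k/2\rfloor$, and add distant singletons until there are exactly $k$ groups. The groups form a $k$-clustering with maximum diameter at most $w$.

In a $k$-clustering with maximum diameter less than $R/8$, no cluster meets two groups, by~\eqref{eq:width} and Lemma~\ref{lem:gadget}(c). So it is the partition into groups. By Lemma~\ref{lem:gadget}(a), no free point then separates $p$ from $q$. Hence $\rho_{\md}(k)\geq R/(8w)$.
\end{proof}

\section{Hardness of finding a well-separated clustering}\label{sec:hard}

We reduce from vertex cover. Each edge is represented by a gadget whose rectangle has two small openings, and each vertex by a pair of trajectories that covers the openings assigned to it.

We first make the openings. Let $i=2Rc+R$ with $0\leq c<R/4$. Then $m_{i+1}=m_i-2R$, so
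\[ \sigma_{i+1}/\sigma_i\geq(1-3g)\big(1+1/(2R)\big)>1. \]
Thus $t_{i+1}-t_i$ attains its maximum $h_i=g$ on $[-R,0]$ only at $x=0$. Narrow $B_i$ by replacing $h_i$ with $g-\delta$, where $0<\delta<g/2$. The points of the rectangle with
\[ t_i(x)+g-\delta<t<t_{i+1}(x) \]
form a triangle with nonempty interior, which we call \emph{notch $c$}. As $\delta\to0$, it shrinks to the point $(0,\,g(2Rc+R+1))$, whose time is less than $1/3$.

No blocker meets the notch. Indeed, at position $x$, the $B_j$ with $j>i$ start no earlier than $t_{i+1}(x)$. Those with $j<i$ end by $t_i(x)+g/2$, in view of~\eqref{eq:step}. The mirrored blockers arrive after time $1/3$. The rest of the rectangle stays covered, and parts (b) and (c) of Lemma~\ref{lem:gadget} remain valid.

Consider a graph with vertices $1,\dots,\nu$ and edges $e_1,\dots,e_\mu$, where $\mu\geq1$, and an integer $\kappa\leq\nu$. Take a sufficiently large $R\geq8(\mu+\nu)$, and put $M=100\mu wN$. For the edge $e_j$, take a gadget with notch $j+u$ for each end $u$ of $e_j$, and translate it by $jM$. For the vertex $u$, take the group
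\[ V_u=\Big\{\ell_u-\frac1{8\nu},\ \ell_u+\frac1{8\nu}\Big\},\qquad\text{where }\ \ell_u(t)=M\Big(\frac{t/g-R-1}{2R}-u\Big). \]
The trajectories $\ell_u$ are parallel and $M$ apart. They are to the left of $-M$ at time $0$ and to the right of $(\mu+1)M$ at time $1$.

For each end $u$ of $e_j$, the trajectory $\ell_u$ passes through the point to which notch $j+u$ of gadget $j$ shrinks. Choose $\delta$ so small that every such notch lies in the interior of $\spn(V_u)$. For $R$ polynomial in $\mu+\nu$, all the numbers involved can be taken rational with polynomially many bits.

There are $k_0=4\mu R^2+\nu$ groups. Let $k=k_0+\kappa\leq5\mu R^2$. Call a cluster \emph{mixed} if it meets two groups.

\begin{lemma}\label{lem:reduction}
If the graph has a vertex cover of size at most $\kappa$, then splitting $V_u$ into singletons for each $u$ in the cover, and keeping all other groups whole, gives a well-separated $k$-clustering. Otherwise, every well-separated $k$-clustering has a mixed cluster.
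\end{lemma}
\begin{proof}
In the clustering given by a cover, free points at time $0$ separate the vertex clusters from one another and from the gadgets. They also separate different gadgets. By Lemma~\ref{lem:gadget}(b), free points at time $0$ or $1$ separate each blocker from the other groups of its gadget. Finally, some end $u$ of $e_j$ is in the cover. An interior point of notch $j+u$ is then free, and it separates the two singletons of gadget $j$.

Conversely, consider a well-separated $k$-clustering with no mixed cluster. It splits at most $\kappa$ groups. For each $j$, some free point lies in the rectangle of gadget $j$. This point is in the span of a blocker of that gadget, or of $V_u$ for an end $u$ of $e_j$, and that group must be split. Choose the vertex $u$ for every split $V_u$, and one end of $e_j$ for every gadget $j$ with a split blocker. These vertices form a cover of size at most $\kappa$.
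\end{proof}

\begin{thm}\label{thm:max-hard}
For every fixed $\eps\in(0,1/2)$, with $k$ part of the input, it is NP-hard to approximate the least maximum diameter of a well-separated $k$-clustering within a factor of $k^{1/2-\eps}$.
\end{thm}
\begin{proof}
By Lemma~\ref{lem:reduction}, the optimum is at most $w$ if the cover exists. Otherwise it is at least $R/8$, since a mixed cluster has width at least $R/2$. Choose $R$, polynomial in $\mu+\nu$, so that $w(5\mu R^2)^{1/2-\eps}<R/8$.
\end{proof}

\begin{thm}\label{thm:sum-hard}
With $k$ part of the input, it is NP-hard to find a well-separated $k$-clustering with the least sum of diameters.
\end{thm}
\begin{proof}
Use the same instance, but fill each blocker with $O(k)$ parallel trajectories between its two members, at spacing at most $1/(4k)$. The spans do not change, and Lemma~\ref{lem:reduction} holds with the same proof. Let $W\leq M/50$ be the total width of all blockers. If the cover exists, the optimum is at most $W+1/4$.

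For a mixed cluster $D$, let $W(D)$ be the total width of the blockers that it meets. We claim that $\diam(D)\geq W(D)+1$.

If $D$ meets a vertex group or two gadgets, then $\wid(D)\geq M/2$, and so $\diam(D)\geq M/8\geq W+1$. Otherwise $D$ lies in one gadget. Suppose that the unmirrored blockers account for at least half of $W(D)$; the other case is the same at time $0$. If $D$ meets two or more of them, sum the gaps between their consecutive intervals $J_i$. If it meets exactly one, use the gap between its interval and $0$. In either case, Lemma~\ref{lem:gadget}(b) gives $\wid(D)\geq\frac92W(D)$, which is trivial if $D$ meets no blocker. Also $\wid(D)\geq R/2$. Hence
\[ \diam(D)\geq\tfrac29\wid(D)+\tfrac1{36}\wid(D)\geq W(D)+1, \]
which proves the claim.

A blocker that meets no mixed cluster is partitioned into some number $j$ of clusters. Their diameters sum to at least its width minus $(j-1)/(4k)$. Over all such blockers, the loss is at most $1/4$. So every $k$-clustering with a mixed cluster has a sum of diameters of at least $W+3/4$. If no cover exists, this applies to every well-separated $k$-clustering.
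\end{proof}

\section{Final comments}

For the maximum diameter, the price of separation is determined up to a constant factor, and the approximability is determined up to $k^{\eps}$. We made no attempt to optimize the constants.

The hardness results need $k$ to be part of the input. A well-separated $k$-clustering equals $\parti(X)$ for a set $X$ of at most $k-1$ free points, chosen one at a time so that each splits a current class. As there are $O(n^2)$ holes, both problems can be solved in time $n^{O(k)}$. Our reductions say nothing about the complexity of the unrestricted problems.

For the sum of the diameters, the gap between $\sqrt{\log\log k}$ and $\sqrt k$ remains open. In particular, we do not know whether $\rho_{\sd}(k)=k^{o(1)}$. The lower bound is limited by Lemma~\ref{lem:tubes}, whose last step spends one digit on each of exponentially many time intervals. A version of that lemma with a smaller $Z$ would improve Theorem~\ref{thm:sum-lower} directly.

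\end{document}
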